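\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{sproof}{\noindent\emph{Sketch of proof:}}{\qed\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Loff}{\mathbb{L}_{\mathrm{off}}}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\begin{document}
\title{The Price of Sequential Encoding in\\ Private Variable-Length Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server holds $N$ files that are correlated with a private attribute $X$. A user requests $K$ of them, and each request must be answered without error before the next one is known. The public transcript must be independent of $X$. We determine how much longer the transcript has to be, for worst-case demands, than when all requests are known in advance. Suppose that the files are long, that they are jointly stationary and ergodic given $X$, and that the encoder may read $r$ files before they are requested. Then the supremum over sources of the ratio of average lengths is exactly $1+(K-1)/\min\{K,r+1\}$. This is $K$ for an encoder that reads only requested files, and $2-1/K$ for an encoder with access to the database. A single code with key size $|\mathcal X|$, which replaces padding by prefetching, meets the bound for all $K$ at once. With database access, the sharp factor $2-1/K$ also holds for the peak length of arbitrary finite sources, up to a logarithmic overhead per request. It fails for their average length, where the ratio can approach $(1-1/K)|\mathcal X|$. Finally, as an application, we show that it does hold for the average length of arbitrary sources, with a similar overhead, when the whole database is kept secret using a long key.
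\end{abstract}

\section{Introduction}
We study the delivery problem of Zamani, Oechtering, G\"und\"uz and Skoglund \cite{seq}. A database of $N$ files $Y_1,\ldots,Y_N$, of $F$ bits each, is correlated with a private attribute $X$ that the server knows. In slot $t$ a user asks for file $d_t$, and the server replies with a message $C_t$ on a public link. The user, who shares a secret key with the server, must recover the file at once. An adversary who sees $C_1,\ldots,C_K$ must learn nothing about $X$. The cost is the average total length under the worst demand vector.

What distinguishes this problem from earlier private compression problems is that future demands are unknown. Without privacy this costs at most one bit per slot, by the chain rule. With privacy, each slot has to be long enough for every value of $X$, and a different value may be the expensive one in each slot. The basic question is therefore how the best sequential code compares with the best \emph{offline} code, which is given all $K$ demands together.

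Perfect secrecy goes back to Shannon \cite{shannon}. Compression that hides only an attribute is developed in \cite{sbp,sp}, using a one-time pad and the Functional Representation Lemma (FRL). Offline delivery to users with caches is treated in \cite{cache}. It is improved in \cite{improve} through minimum entropy coupling, a quantity that is known to within an additive constant \cite{li,compton,sy}. In \cite{seq}, the FRL is applied slot by slot, and for one example a ratio of $(K+1)/2$ between the upper and lower bounds is reported. The lower bound there also holds for offline codes, so it does not show whether sequential encoding costs anything. Leakage through message lengths is studied for zero-delay coding in \cite{km} and for padded objects in \cite{rr}. Caching of correlated files without privacy is characterized in \cite{wlg,timo}. Online and offline queries are separated under differential privacy in \cite{bsu}. We know of no earlier constant-factor comparison of sequential and offline private codes.

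In this paper we determine the price of sequential encoding. It depends on the number $r$ of files that the encoder may read before they are requested; the encoder of \cite{seq} has $r=0$. For long files that are stationary and ergodic given $X$, the price is exactly
\begin{equation}\label{rho}
\rho(K,r)=1+\frac{K-1}{\min\{K,r+1\}}
\end{equation}
(Theorems~\ref{ach} and~\ref{conv}). Thus there are sources on which every encoder of the type in \cite{seq} loses a factor $K$, while an encoder that uses the server's database always loses less than a factor $2$ on this class, even if it does not know $K$. With database access and up to logarithmic terms per request, the factor $2-1/K$ extends to arbitrary sources for peak length (Theorem~\ref{oneshot}). It also extends to their average length when $X$ is the whole database and the key is long (Theorem~\ref{secrecy}). For average length with neither ergodicity nor such a restriction on $X$, the price lies between $(1-1/K)|\mathcal X|$ and $|\mathcal X|$ (Theorem~\ref{general}).

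Our codes fix the slot lengths in advance and fill unused room with files that have not been requested. Sending data early to smooth a \emph{known} stream is classical \cite{smooth}, and the order in which we prefetch is the greedy order of submodular maximization \cite{nwf}. The new ingredients are a single schedule that suits every value of $X$, every demand sequence and every horizon, and a counting argument that realizes this schedule for individual databases.

\section{System Model and Problem Formulation}
Logarithms are binary, $[N]=\{1,\ldots,N\}$, and $|c|$ is the length of a string $c$. The attribute $X$ takes $m=|\mathcal X|$ values, each with positive probability. The database is $Y=(Y_1,\ldots,Y_N)$ with $Y_j\in\{0,1\}^F$, and $Y_S=(Y_j)_{j\in S}$. The law of $(X,Y)$ is public. The key $W$ is uniform on $[T]$ and independent of $(X,Y)$. The demands $d_1,\ldots,d_K\in[N]$ are distinct and public, and do not depend on the realization of the source. We write $d^t=(d_1,\ldots,d_t)$ and $D_t=\{d_1,\ldots,d_t\}$.

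In slot $t$ the encoder knows $X$, $W$ and $d^t$. It has private randomness and remembers the past. It accesses $Y$ only by opening whole files. It has \emph{read-ahead} $r\in\{0,1,\ldots,\infty\}$ if, over all slots, it opens at most $r$ files that have not been requested at the time of opening. These files may be chosen randomly and adaptively. The encoder sends a string $C_t$, whose possible values form a prefix-free set for each $(d^t,C^{t-1})$. The code is \emph{lossless} if $Y_{d_t}$ is almost surely a function of $(W,d^t,C^t)$ for all $t$. It is \emph{perfectly private} if
\begin{equation}
I(C_1,\ldots,C_K;X)=0\quad\text{for every } d^K.
\end{equation}
The least cost of such a code with read-ahead $r$ and key size $T=m$ is
\begin{equation}\label{cost}
\LL_r(K)=\inf\ \max_{d^K}\ \E\sum_{t=1}^K|C_t|.
\end{equation}
We define $\Loff(K)$ in the same way for an encoder that knows $(X,Y,W,d^K)$ and sends one prefix-free message, from which the user recovers $Y_{D_K}$.

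We call a source \emph{conditionally ergodic} if, given each $X=x$, there is a stationary ergodic process $(Y_1(i),\ldots,Y_N(i))_{i\ge1}$ of $\sigma$-bit symbols, and $Y_j=(Y_j(1),\ldots,Y_j(n))$. Thus $F=\sigma n$, and limits are taken as $n\to\infty$ with everything else fixed. The dependence between files is arbitrary. Put
\begin{align*}
f_x(S)&=\lim_{n\to\infty}\tfrac1nH(Y_S|X=x),\\
h(k)&=\max_{x\in\mathcal X}\ \max_{|S|\le k}f_x(S).
\end{align*}
Each $f_x$ is nondecreasing and submodular, with $f_x(\emptyset)=0$.

\begin{remark}
The problem of \cite{seq} is the case $r=0$, with the average length bounded separately for each key value. Our bounds cover that convention too, because the lengths of our codes are independent of $W$.
\end{remark}
\begin{remark}
Our converses hold for every key size. Those in Theorems~\ref{conv} and~\ref{general} use privacy only through the independence of $X$ and $(|C_1|,\ldots,|C_K|)$.
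\end{remark}

\section{Main Results}
We first show how to make a code private once its message sizes do not depend on $X$. We then design such codes. We recall two representation results.

\begin{lemma}\label{rep}
Let $a\ge0$ be an integer.

(i) \cite[Th.~8]{li} There is a random string $U$ in a prefix-free set, with $\E|U|=a+2$, such that every distribution on at most $2^a$ points is the law of a function of $U$.

(ii) (FRL, \cite[Lemma~1]{sbp}) Any $m$ distributions on $[2^a]$ are the laws of functions of one random variable $U$ that takes at most $m2^a$ values.
\end{lemma}
Part (i) is the case of \cite[Th.~8]{li} in which the majorized distribution is uniform. The string $U$ consists of $a$ fair bits followed by an independent geometric$(1/2)$ variable in unary. The next lemma adapts the multi-part construction of \cite{seq} to these representations.

\begin{lemma}\label{mask}
Let $M_t\in[2^{b_t}]$ be functions of $(X,Y,d^t)$, computable with read-ahead $r$, such that $Y_{d_t}$ is a function of $(X,d^t,M^t)$. Suppose that
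\[
\PP(M_t>2^{a_t}\mid X=x)\le\epsilon\quad\text{for all } x,\ t,\ d^t,
\]
where $a_t,b_t\ge0$ are integers. Then there is a lossless perfectly private code with key size $m$ and read-ahead $r$ for which, apart from an initial header of $\ceil{\log m}$ bits,
\[
\E|C_t|\le a_t+3+m\epsilon b_t .
\]
If $\epsilon=0$, one can instead have $|C_t|=a_t+\ceil{\log m}$ always.
\end{lemma}
\begin{proof}
The header is $X+W \bmod m$. The remaining messages $V_1,V_2,\ldots$ do not use $W$, so the header is independent of $(X,V_1,V_2,\ldots)$. Assume inductively that $V^{t-1}$ is independent of $X$, and put
\[
e_x(v)=\PP(M_t>2^{a_t}\mid X=x,V^{t-1}=v)
\]
and $e(v)=\max_xe_x(v)$. The encoder sets a binary flag $J_t$ to $1$ if $M_t>2^{a_t}$. Otherwise it does so with probability $(e(v)-e_x(v))/(1-e_x(v))$. Given $(x,v)$, the flag is $1$ with probability $e(v)$.

Given $(x,v,J_t)$, the message $M_t$ takes at most $2^a$ values, where $a=a_t$ if $J_t=0$ and $a=b_t$ otherwise. By Lemma~\ref{rep}(i), its conditional law is that of $\phi(U)$ for some $\phi$. The encoder draws $U_t$ from the law of $U$ conditioned on $\phi(U)=M_t$, and sends $V_t=(J_t,U_t)$. Given $(x,v,J_t)$, the string $U_t$ has the law of $U$, which does not depend on $x$. Hence $V^t$ is independent of $X$. The user knows $X$, and therefore $\phi$, and recovers $M_t$. Since $V^{t-1}$ has the same law under every $x$,
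\[
\PP(J_t=1)\le\sum_x\E\, e_x(V^{t-1})\le m\epsilon ,
\]
which gives the length bound. If $\epsilon=0$, omit the flag and apply Lemma~\ref{rep}(ii) to the $m$ laws of $M_t$ given $(x,v)$.
\end{proof}

For any code and any event $\mathcal A$ of positive probability, Kraft's inequality and decodability give
\begin{align}
\E\big[|C_t|\,\big|\,\mathcal A\big]&\ge H(C_t|C^{t-1},\mathcal A)\nonumber\\
&\ge H(Y_{d_t}|C^{t-1},W,\mathcal A).\label{basic}
\end{align}
For an offline code and $\mathcal A=\{X=x\}$, the same reasoning gives the converse of \cite[Th.~2]{seq}:
\begin{equation}\label{offlow}
\Loff(K)\ge\max_x\max_{|S|=K}H(Y_S|X=x).
\end{equation}
For a conditionally ergodic source this bound is tight to first order. Indeed, apply Lemma~\ref{mask} with one slot to the rank of $Y_{D_K}$ in order of decreasing probability given $X$. The Shannon--McMillan--Breiman (SMB) theorem \cite{ct} then yields
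\begin{equation}\label{offlim}
\lim_{n\to\infty}\Loff(K)/n=h(K).
\end{equation}
We now give the achievable scheme.

\begin{theorem}\label{ach}
For every conditionally ergodic source and every $r$, there is a sequence of lossless perfectly private codes with key size $m$ and read-ahead $r$ such that, simultaneously for all $k\in[N]$,
\[
\limsup_{n\to\infty}\frac1n\max_{d^k}\E\sum_{t=1}^k|C_t|\le\rho(k,r)\,h(k).
\]
\end{theorem}
\begin{proof}
We may assume that $r\le N-1$.

\emph{The schedule.} For each $x$, let $\emptyset=G^x_0\subset G^x_1\subset\cdots\subset G^x_N$ be obtained by repeatedly adding a file that increases $f_x$ the most. Put $\gamma(u)=\max_xf_x(G^x_u)\le h(u)$ and
\begin{equation}\label{sched}
\Lambda(t)=\min_{u\in[r+1]}\frac{u+t-1}{u}\,\gamma(u).
\end{equation}
Then $\Lambda(0)=0$, and the choice $u=\min\{k,r+1\}$ gives $\Lambda(k)\le\rho(k,r)h(k)$. Slot $t$ is allotted the rate $\ell_t=\Lambda(t)-\Lambda(t-1)$. If $u$ attains the minimum at $t$, then using the same $u$ at $t-1$ shows that
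\begin{equation}\label{slope}
\ell_t\ge\gamma(u)/u .
\end{equation}

Fix $x$ and drop it from the notation. By submodularity and the greedy choice, the increments $\delta_u=f(G_u)-f(G_{u-1})$ are nonincreasing, and for every $S\supseteq G_{u-1}$ and every $d$,
\begin{equation}\label{marg}
f(S\cup\{d\})-f(S)\le\delta_u\le\gamma(u)/u .
\end{equation}
Adding the $t$ demands one at a time, we obtain
\begin{align}
f(G_{u-1}\cup D_t)&\le f(G_u)+(t-1)\delta_u\nonumber\\
&\le\frac{u+t-1}{u}\,\gamma(u).\label{joint}
\end{align}

\emph{Prefetching.} For $D\subseteq[N]$ and real $s\in[0,r]$, say that the user is in state $(D,s)$ if, for each $i\in[n]$, it has received the $i$th symbols of the files in $D\cup G_{\ceil{s-(i-1)/n}}$. So it holds the files in $D\cup G_{\lfloor s\rfloor}$ and an initial fraction of the next greedy file. Put
\[
\Phi(D,s)=\int_0^1f\big(D\cup G_{\ceil{s-\alpha}}\big)\,d\alpha ,
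\]
which is continuous and nondecreasing in $s$. We construct $0=s_0\le s_1\le\cdots\le r$, with $s_t$ depending only on $(x,d^t)$, such that
\begin{align}
&\Phi(D_t,s_t)-\Phi(D_{t-1},s_{t-1})\le\ell_t,\label{fit}\\
&\Phi(D_t,s_t)=\Lambda(t)\quad\text{if } s_t<r.\label{full}
\end{align}
Equation \eqref{full} holds at $t=0$. Suppose that $s=s_{t-1}$ has been chosen. The main point is that the new request always fits in its slot:
\begin{equation}\label{claim}
\Phi(D_t,s)-\Phi(D_{t-1},s)\le\ell_t .
\end{equation}
To see this, let $u$ attain the minimum in \eqref{sched} at $t$.

If $s\ge u-1$, every set in the integral contains $G_{u-1}$, and \eqref{claim} follows from \eqref{marg} and \eqref{slope}.

If $s<u-1$, then $s<r$, so $\Phi(D_{t-1},s)=\Lambda(t-1)$ by \eqref{full}. Also $\Phi(D_t,s)\le f(G_{u-1}\cup D_t)\le\Lambda(t)$ by \eqref{joint}. Again \eqref{claim} follows.

We may therefore take $s_t$ to be the largest point of $[s_{t-1},r]$ that satisfies \eqref{fit}. If $s_t<r$, then \eqref{fit} is an equality by continuity, and $s_{t-1}<r$. This gives \eqref{full}.

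\emph{Coding.} In slot $t$ we move the user from state $(D_{t-1},s_{t-1})$ to state $(D_t,s_t)$. Only files in $D_t\cup G_r$ are opened. The positions $[n]$ split into at most three intervals, of lengths proportional to $n$ up to rounding, on each of which the old and the new set of files are constant. Let $Q$ be the product, over these intervals, of the conditional probability of the new symbols given $X=x$ and the old symbols of that interval. By stationarity and the SMB theorem, $-\frac1n\log Q$ converges in probability to the left side of \eqref{fit}.

Let $M_t$ be the rank of the new symbols among all their possible values, in order of decreasing $Q$. Then $M_t\le1/Q$ and $M_t\le2^{NF}$. There are finitely many pairs $(x,d^t)$. Hence, for some $\epsilon_n\to0$, Lemma~\ref{mask} applies with $a_t=\ceil{n(\ell_t+\epsilon_n)}$, $b_t=NF$ and $\epsilon=\epsilon_n$. It gives $\E|C_t|\le n\ell_t+o(n)$, so the first $k$ slots cost at most $n\Lambda(k)+o(n)$.
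\end{proof}

The factor cannot be improved, even with a long key and a known horizon.

\begin{theorem}\label{conv}
For every $K\ge2$, every $r$ and every $\delta>0$, there is a source that is i.i.d.\ over positions given $X$, with $h(K)>0$, such that for all $n$ every lossless perfectly private code with read-ahead $r$ and any key size satisfies
\[
\max_{d^K}\E\sum_{t=1}^K|C_t|\ge(\rho(K,r)-\delta)\,n\,h(K).
\]
One can take $m=2$ if $r\ge K-1$, and $m=K$ otherwise.
\end{theorem}
\begin{proof}
Let $L$ denote the left side. In both sources $X$ is uniform, and unspecified bits are zero. By privacy, $\E|C_t|=\E[|C_t|\mid X=x]$ for every $x$, so we may use \eqref{basic} with a different $x$ in each slot.

\emph{Case $r\ge K-1$.} Take $\sigma=K$. Given $X=0$, all files equal one uniform string of $Kn$ bits. Given $X=1$, the files are independent and have one uniform bit per position. Then $h(K)=K$, and the value $x=0$ gives $\E|C_1|\ge Kn$. For $t\ge2$ and any $d^{t-1}$, the independence of the files and the key gives
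\begin{align*}
\sum_jI(Y_j;C^{t-1},W|X=1)&\le I(Y;C^{t-1}|W,X=1)\\
&\le H(C^{t-1}|X=1)\le L .
\end{align*}
Some unrequested file has a term of at most $L/(N-K+1)$. Choose it as $d_t$. Then $\E|C_t|\ge n-L/(N-K+1)$ by \eqref{basic}. Summing over the slots and rearranging gives
\[
L\ge(2K-1)\,n\,\frac{N-K+1}{N},
\]
and it remains to take $N$ large.

\emph{Case $r<K-1$.} Let $q=2^a>r+1$ and $\sigma=(r+1)a$. There are $K$ groups of $q$ files, each indexed by $\mathbb F_q$, and $\mathcal X=[K]$. Given $X=x$, all files outside group $x$ are zero. If $x=1$, the files of group $1$ all equal one uniform string of $(r+1)an$ bits. If $x\ge2$, file $z$ of group $x$ is $(p_1(z),\ldots,p_n(z))$, where the $p_i$ are independent uniform polynomials over $\mathbb F_q$ of degree at most $r$. Then $h(K)=(r+1)a$.

We choose $d_t$ in group $t$. The value $x=1$ gives $\E|C_1|\ge(r+1)an$. For $t\ge2$, condition on $X=t$. At most $r$ files of group $t$ are opened before slot $t$. Hence some file of this group is still unopened with probability at least $1-r/q$, and we choose it as $d_t$. Condition further on the key, the encoder's randomness, and the names and contents of the files opened before slot $t$. These data determine $C^{t-1}$. Each decision to open a file depends only on earlier data, so the polynomials remain uniform subject to at most $r$ prescribed values each. Every unopened file of the group is therefore still uniform on $an$ bits. By \eqref{basic}, $\E|C_t|\ge(1-r/q)an$. Thus
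\[
L\ge\big(r+1+(K-1)(1-r/q)\big)an ,
\]
and it remains to take $q$ large.
\end{proof}

Together with \eqref{offlim}, the two theorems give the exact price.

\begin{corollary}
For all $K\ge2$ and all $r$,
\[
\sup\ \limsup_{n\to\infty}\frac{\LL_r(K)}{\Loff(K)}=1+\frac{K-1}{\min\{K,r+1\}},
\]
where the supremum is over all conditionally ergodic sources with $N\ge K$ and $h(K)>0$.
\end{corollary}

\begin{example}
In \cite[Example~1]{seq}, all files are zero if $X=0$, and they are independent and uniform if $X=1$. Here $\gamma(u)=h(u)=u$, so \eqref{sched} gives $\Lambda(K)=K$ already for $r=0$. Hence $\LL_0(K)/F\to K$, the lower end of the interval given there.
\end{example}

We next turn to arbitrary sources of finite length. The proof of Theorem~\ref{ach} does not carry over: logarithms of support sizes are not submodular, and a file cannot be divided into statistically similar parts. The schedule nevertheless survives. For a set $A$ of databases, write $A_S=\{y_S:y\in A\}$.

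\begin{lemma}\label{comb}
Let $\eta:\{1,2,\ldots\}\to[0,\infty)$ be such that $\eta(k)/k$ is nonincreasing. There are integers $a_1,\ldots,a_N\ge0$, depending only on $\eta$, $N$ and $F$, with
\begin{equation}\label{combbound}
\sum_{t=1}^ka_t\le\Big(2-\frac1k\Big)\eta(k)+3k\log(8N)+\log F
\end{equation}
for all $k\in[N]$, and with the following property. Let $A\subseteq(\{0,1\}^F)^N$ be nonempty and satisfy $\log|A_S|\le\eta(k)$ whenever $|S|\le k$. Then there are maps $M_t(y,d^t)\in[2^{a_t}]$ such that $(d^t,M^t)$ determines $y_{d_t}$, for every $y\in A$ and every demand sequence.
\end{lemma}
\begin{sproof}
Appendix~A contains the full proof. Each $y\in A$ has its own greedy order of files. We sort $A$ lexicographically by the names and contents of the files in that order. The user keeps a list of candidate databases. In each slot the list is split by the content of the requested file and then cut into consecutive blocks of a prescribed size, and the encoder names the correct block. The cutting plays the role of prefetching, and two cases parallel to those in \eqref{claim} bound the number of blocks.
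\end{sproof}

Let $A^x$ be the support of $Y$ given $X=x$, and put
\[
h_0(k)=\max_x\max_{|S|\le k}\log|A^x_S| .
\]
The \emph{peak length} of a code is the largest total length that occurs with positive probability for some demand vector. By Kraft's inequality, every lossless offline code for $k$ demands has peak length at least $h_0(k)$.

\begin{theorem}\label{oneshot}
For every source there is a lossless perfectly private code with key size $m$ and unlimited read-ahead whose slot lengths are constants and satisfy, for all $k\in[N]$,
\begin{align*}
\sum_{t=1}^k|C_t|\le{}&\Big(2-\frac1k\Big)h_0(k)+3k\log(8N)\\
&+\log F+(k+1)\ceil{\log m}.
\end{align*}
The factor $2-1/k$ cannot be lowered for any $k$.
\end{theorem}
\begin{proof}
Han's inequality \cite{ct} says that the average of $H(Y_{S'})/u$ over the $u$-element subsets $S'\subseteq S$ is at least $H(Y_S)/|S|$. Applied to the uniform distribution on $A^x_S$, it shows that $h_0(k)/k$ is nonincreasing. Use Lemma~\ref{comb} with $\eta=h_0$ and $A=A^x$. The integers $a_t$ do not depend on $x$, so Lemma~\ref{mask} applies with $\epsilon=0$. For $k\ge2$, the first source in the proof of Theorem~\ref{conv} has $h_0(k)=nh(k)$, and letting $n\to\infty$ shows that the factor is optimal. For $k=1$ this is immediate.
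\end{proof}

\begin{example}\label{chain}
An additive term of order $K\log N$ is also necessary. As in \cite{bsu}, we let later queries reveal the answers to earlier ones. Let $X$ be constant, let $4$ divide $K$, and let $q\ge\max\{K,256\}$. Draw $z\in[q]^K$ uniformly, and put $z_i=1$ for $i\le0$. There are $N=Kq^3$ files, named $(i,v)$ with $i\in[K]$ and $v\in[q]^3$. File $(i,v)$ equals $z_i$ if $v=(z_{i-3},z_{i-2},z_{i-1})$, and it is zero otherwise.

Fix $K$ files and specify which of them are nonzero. A nonzero file at level $i$ is determined by the name of any nonzero file at level $i+1$, $i+2$ or $i+3$. At most $K/4$ contents remain to be specified, so $h_0(K)\le K+\frac K4\log q$. On the other hand, for each $z$ consider the demand vector that lists its nonzero files in order. Each demand is determined by the earlier answers. For a fixed key, the transcripts of any sequential code on these demand vectors therefore form a prefix-free code for $z$. Hence its peak length is at least
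\[
K\log q\ge2h_0(K)+\tfrac1{16}K\log N .
\]
\end{example}

For average length, ergodicity cannot simply be dropped from Theorem~\ref{ach}. Without it, the price is unbounded already for two requests.

\begin{theorem}\label{general}
(i) For every source,
\[
\LL_0(K)\le m\,\Loff(K)+mK+\ceil{\log m}.
\]
(ii) For all $m,K\ge2$ and $\delta>0$, there is a sequence of sources with $|\mathcal X|=m$, fixed $N$ and $F\to\infty$, along which $\Loff(K)$ grows linearly in $F$ and
\[
\LL_\infty(K)\ge\big((1-1/K)m-\delta\big)\Loff(K).
\]
\end{theorem}
\begin{sproof}
Appendix~B contains the full proof. For (i), the encoder serves the true database together with $m-1$ simulated ones. For (ii), the length of an efficient first message reveals a variable $\Theta$ that is independent of $X$. Later files are expensive only if $X=\Theta$, but the encoder has to provide for this possibility under each of the $m$ values of $\Theta$.
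\end{sproof}

\subsection{Application: Perfect secrecy of the whole database}
Suppose now that the transcript must be independent of the entire database. This is Shannon's requirement, and it is the case $X=Y$. We call such a code \emph{perfectly secret} and allow a key of any size. Let $\Loff^{\mathrm{sec}}(k)$ be the least worst-demand average length of a lossless perfectly secret offline code. In this case no assumption on the source is needed.

\begin{theorem}\label{secrecy}
For every distribution of $Y$ there is a lossless perfectly secret sequential code, with unlimited read-ahead and one key bit per transmitted bit, whose slot lengths are constants and satisfy, for all $k\in[N]$,
\[
\sum_{t=1}^k|C_t|\le\Big(2-\frac1k\Big)\Loff^{\mathrm{sec}}(k)+3k\log(8N)+\log F .
\]
The factor $2-1/k$ cannot be lowered for any $k$, even for the average length of variable-length codes.
\end{theorem}
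\begin{proof}
Let $A$ be the support of $Y$, and put $\eta(k)=\max_{|S|\le k}\log|A_S|$. For a perfectly secret offline code and a demand set $S$, the law of the message is the same for all $y\in A$. The code thus remains lossless, with the same average length, under a distribution on $A$ that makes $Y_S$ uniform on $A_S$. Therefore $\Loff^{\mathrm{sec}}(k)\ge\eta(k)$. By Han's inequality, $\eta(k)/k$ is nonincreasing. Apply Lemma~\ref{comb} and encrypt each $M_t$ with $a_t$ fresh key bits.

Optimality is immediate for $k=1$. For $k\ge2$, take the first source in the proof of Theorem~\ref{conv} with $K=k$. Any $k$ of its files take at most $2^{kn+1}$ values, so a one-time pad gives $\Loff^{\mathrm{sec}}(k)\le kn+1$. A code whose transcript has the same law for all $y$ also hides the binary attribute of that source. Hence Theorem~\ref{conv} applies to it, and we let $n\to\infty$.
\end{proof}

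This code is correct for every pair of a database in $A$ and a demand sequence, so the user may choose each demand after seeing the earlier files. If the demands are also sent under a one-time pad, the adversary learns only their number.

\section*{Appendix A}
\subsection*{Proof of Lemma~\ref{comb}}
\emph{The schedule.} Put $\bar\eta(k)=\eta(k)+k\log(4N)$, so that $\bar\eta(k)/k$ is nonincreasing. Define
\[
\Lambda(t)=\min_{u\in[N]}\frac{u+t-1}{u}\,\bar\eta(u)
\]
and $\ell_t=\Lambda(t)-\Lambda(t-1)$. Then $\Lambda(0)=0$. If $u$ attains the minimum at $t\ge1$, then
\begin{equation}\label{two}
\ell_t\ge\bar\eta(u)/u,\qquad\bar\eta(u-1+t)\le\Lambda(t).
\end{equation}
Let $a_t=\ceil{\ell_t+\log(5N)}$, and increase $a_1$ by $\ceil{\log(NF+1)}\le\log(NF)+1$. Taking $u=k$ gives
\[
\Lambda(k)\le(2-1/k)\eta(k)+(2k-1)\log(4N),
\]
and \eqref{combbound} follows.

\emph{An order on $A$.} Write $A[S,y]=\{y'\in A:y'_S=y_S\}$. For $y\in A$, put $G_0(y)=\emptyset$. Let $g_j(y)$ be the least index $i\notin G_{j-1}(y)$ that minimizes $|A[G_{j-1}(y)\cup\{i\},y]|$, and put $G_j(y)=G_{j-1}(y)\cup\{g_j(y)\}$. Define
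\[
Z_j(y)=(g_1,y_{g_1},\ldots,g_j,y_{g_j}),\quad\text{where } g_i=g_i(y).
\]
Since $Z_N(y)$ determines $y$, we can order $A$ lexicographically by $Z_N$. The level sets of $Z_j$ are called \emph{$j$-cells}. They are intervals in this order.

\emph{Good databases.} For $0\le j<N$ and nonempty $D\subseteq[N]$, let $[y]_{j,D}$ be the set of those $y'$ in the $j$-cell of $y$ for which $y'_D=y_D$. Call $y$ \emph{good} if
\begin{equation}\label{good}
\big|[y]_{j,D}\big|\ge|A|\,2^{-\bar\eta(j+|D|)}\quad\text{for all such } j,D .
\end{equation}
For fixed $(j,D)$, a class $[y]_{j,D}$ is specified by $j$ file names and the contents of at most $j+|D|$ files. There are thus at most $N^j2^{\eta(j+|D|)}$ classes. Those that violate \eqref{good} cover at most a fraction $4^{-j}(4N)^{-|D|}$ of $A$. The sum of these fractions over all $(j,D)$ is at most $\frac43(e^{1/4}-1)<\frac12$. So more than half of $A$ is good.

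Remove the good elements and repeat the whole construction on the remainder, which also satisfies the hypothesis of the lemma. After at most $NF+1$ rounds nothing is left. The extra bits of $M_1$ name the round in which the actual database is good. We replace $A$ by the set of that round, and may thus assume that the actual database $y$ is good.

\emph{Few values in a cell.} We claim that, for $u,d\in[N]$, the good elements of any $(u-1)$-cell take at most
\begin{equation}\label{few}
u\,2^{\bar\eta(u)/u}
\end{equation}
values in coordinate $d$. Let $y'$ be such an element, and write $G_j=G_j(y')$. By \eqref{good} with $j=0$ and $D=G_u$, we have $|A[G_u,y']|\ge|A|2^{-\bar\eta(u)}$. Hence some $j\in[u]$ satisfies
\[
|A[G_j,y']|\ge2^{-\bar\eta(u)/u}\,|A[G_{j-1},y']| .
\]
By the choice of $g_j$, the same lower bound holds for $|A[G_{j-1}\cup\{d\},y']|$; this is trivial if $d\in G_{j-1}$. Since $j-1\le u-1$, the set $A[G_{j-1},y']$ depends only on $j$ and on the cell. At most $2^{\bar\eta(u)/u}$ values of coordinate $d$ can each occupy a fraction $2^{-\bar\eta(u)/u}$ of this set. Summing over $j$ proves \eqref{few}.

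\emph{The code.} Put $\mu_t=|A|2^{-\Lambda(t)}$ and $E_0=A$. Before slot $t$, both parties know a set $E_{t-1}$ that contains $y$. They split it into \emph{parts} according to coordinate $d_t$, and discard the parts that contain no good element. They cut each remaining part, in the order of $A$, into consecutive \emph{blocks} of $\max\{1,\lfloor\mu_t\rfloor\}$ elements; the last block of a part may be shorter. The message $M_t$ is the index of the block that contains $y$, and this block becomes $E_t$. It determines $y_{d_t}$. By induction, $|E_t|\le\max\{1,\mu_t\}$ and
\begin{equation}\label{interval}
E_t=\{y'\in I_t:y'_{D_t}=y_{D_t}\}
\end{equation}
for some interval $I_t$ of $A$.

It remains to count the blocks in slot $t$. If $|E_{t-1}|=1$, there is only one. Otherwise $|E_{t-1}|\le\mu_{t-1}$. Let $u$ attain the minimum in $\Lambda(t)$. Choose a good element $y'$ in each remaining part, and consider its $(u-1)$-cell, which meets $I_{t-1}$.

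If this cell is contained in $I_{t-1}$, then by \eqref{interval} the part contains $[y']_{u-1,D_t}$. By \eqref{good} and \eqref{two}, the part then has at least $\mu_t$ elements. There are at most $\mu_{t-1}/\mu_t=2^{\ell_t}$ such parts.

At most two $(u-1)$-cells meet $I_{t-1}$ without being contained in it, because the cells are disjoint intervals. By \eqref{few} and \eqref{two}, they account for at most $2N2^{\ell_t}$ parts.

Each part has at most one short block. A block of full size has at least $\mu_t/2$ elements, so there are at most $2\cdot2^{\ell_t}$ of these. The total is at most $(2N+3)2^{\ell_t}\le5N2^{\ell_t}$, as required. \hfill$\square$

\section*{Appendix B}
\subsection*{Proof of Theorem~\ref{general}}
(i) The encoder sends $X$ under a one-time pad and puts $Y^{(X)}=Y$. For each $x\ne X$, it independently draws a database $Y^{(x)}$ from $P_{Y|X=x}$. The tuple $(Y^{(x)})_{x\in\mathcal X}$ is independent of $X$. In slot $t$ it sends, for each $x$ in turn, the Shannon codeword of $Y^{(x)}_{d_t}$ given $Y^{(x)}_{D_{t-1}}$. This code is lossless and perfectly private, and it has read-ahead $0$. Its average length is at most
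\[
\ceil{\log m}+\sum_x\big(H(Y_{D_K}|X=x)+K\big),
\]
and \eqref{offlow} completes the proof.

(ii) \emph{The source.} Let $B$ be a large integer. Constants in $O(1/B)$ depend only on $m$ and $K$. Put
\[
\lambda_j=B^{2j}n,\qquad F=\lambda_{m+1},\qquad N'=B^{2m}.
\]
Let $X$ be uniform on $[m]$. Let $\Theta\in[m]$ be independent of $X$, with $\PP(\Theta=j)=\pi_j=cB^{-2j}$, where $c\ge1$ is the normalizing constant. The files are $Y_0,Y_1,\ldots,Y_{N'}$. File $Y_0$ consists of $\lambda_\Theta$ uniform bits followed by zeros. If $\Theta\ne X$, all other files are zero. If $\Theta=X=j$, a uniformly random set of $B^{2j-1}$ of them is \emph{active}. Active files consist of $F$ independent uniform bits each, and the others are zero.

Given any value of $X$, a fixed file other than $Y_0$ is active with probability $\kappa=cB^{-2m-1}$, and two fixed files are both active with probability at most $\kappa/B$. Note that
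\[
\pi_j\lambda_j=cn,\qquad\kappa F=cBn .
\]
By \eqref{offlow} applied to a set containing file $0$, $\Loff(K)\ge mcn$.

\emph{An offline code.} The encoder first samples $\Theta$ and the active set from their conditional law given $(X,Y)$, so we may assume that it knows them. Let $R\le KF$ be the number of uniform bits in the requested files. For every $x$ and every integer $i\ge0$,
\[
\PP(R>i\mid X=x)\le\PP(\lambda_\Theta>i)+K\kappa .
\]
For $i\ge F+\lambda_m$, this probability is at most $K^2\kappa/B$, since two requested files must then be active. By quantile coupling, the encoder can generate $R^*\ge R$, independent of $X$, with $\PP(R^*>i)=\max_x\PP(R>i\mid X=x)$. Then
\begin{align*}
\E R^*&\le mcn+K\kappa(F+\lambda_m)+K^3\kappa F/B\\
&=KcBn\,(1+O(1/B)).
\end{align*}
It sends $R^*$ in the clear. Given $(X,R^*)$, the requested files take at most $m2^{K+R^*}$ values. Apply Lemma~\ref{mask}, with one slot, to the source conditioned on $R^*$. For fixed $B$, this gives
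\begin{equation}\label{offB}
\Loff(K)\le KcBn\,(1+O(1/B))+O(\log n).
\end{equation}

\emph{The sequential converse.} Consider a lossless perfectly private code of cost $L$. We may assume that $L\le mKcBn$, since otherwise \eqref{onB} below already holds. Let $d_1=0$, and define the events
\[
\mathcal A_j=\{X=\Theta=j\},\quad
\mathcal W_j=\Big\{\frac{\lambda_j}2\le|C_1|<\frac{\lambda_{j+1}}2\Big\}
\]
and $\mathcal B_j=\mathcal A_j\cap\mathcal W_j$. Given $\mathcal A_j$, the file $Y_0$ is uniform on $2^{\lambda_j}$ values and independent of $W$. By counting codewords, $|C_1|<\lambda_j/2$ has conditional probability at most $2^{-\lambda_j/2}$. By privacy, $\E[|C_1|\mid\mathcal A_j]\le L/\pi_j$. By Markov's inequality, $|C_1|\ge\lambda_{j+1}/2$ thus has conditional probability at most $2mK/B$. For large $B$ we obtain
\[
p_j:=\PP(\mathcal W_j\mid\mathcal A_j)\ge1-3mK/B\ge\tfrac12 .
\]

Fix $t\ge2$ and $d^{t-1}$. For $v\in[N']$ put
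\[
\psi(v)=\sum_{j=1}^m\pi_jp_jH(Y_v|C^{t-1},W,\mathcal B_j).
\]
The events $\mathcal W_j$ are disjoint. If $d_t=v$, then privacy and \eqref{basic} give
\[
\E|C_t|\ge\sum_j\E\big[|C_t|\mathbf 1_{\mathcal W_j}\,\big|\,X=j\big]\ge\psi(v).
\]
Given $\mathcal B_j$, each value of $(Y_{[N']},W)$ has probability at most $2^{-B^{2j-1}F}/(Tp_j)$. Hence $H(Y_{[N']}|W,\mathcal B_j)\ge B^{2j-1}F-1$. Also $H(C^{t-1}|\mathcal B_j)\le L/(\pi_jp_j)$, by \eqref{basic} and privacy. Subadditivity of entropy now gives
\[
\sum_vH(Y_v|C^{t-1},W,\mathcal B_j)\ge B^{2j-1}F-1-\frac{L}{\pi_jp_j}.
\]
Multiply by $\pi_jp_j/N'$, sum over $j$, and use $\pi_jB^{2j-1}/N'=\kappa$. This yields
\begin{align*}
\frac1{N'}\sum_v\psi(v)&\ge m\Big(1-\frac{3mK}B\Big)cBn-\frac{1+mL}{N'}\\
&\ge mcBn\,(1-O(1/B)).
\end{align*}
Files that have already been requested have $\psi(v)=0$. For large $B$, a maximizer of $\psi$ is therefore a new file, and we choose it as $d_t$. Summing over $t=2,\ldots,K$ gives
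\begin{equation}\label{onB}
L\ge(K-1)\,mcBn\,(1-O(1/B)).
\end{equation}
Compare \eqref{onB} with \eqref{offB}, taking first $B$ and then $n$ large. \hfill$\square$

\end{document}
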